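# Approximating power indices: a short proof of the sampling bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The influence of an agent in a simple coalitional game is commonly measured by the probability that the agent is critical in a random coalition. Bachrach, Markakis, Resnick, Procaccia, Rosenschein and Saberi showed that $k \ge \ln(2/\delta)/(2\epsilon^2)$ independent samples determine this probability to within $\epsilon$, with confidence $1-\delta$. They derived this from Hoeffding's inequality. We prove their theorem from first principles, with the same estimator and the same constants, by differentiating a binomial tail once with respect to its success probability. The proof covers both the Banzhaf and the Shapley–Shubik index, and needs no moment generating function, relative entropy, or optimization of a parameter. We also obtain their deterministic and randomized query lower bounds for the Banzhaf index, with explicit constants, from a single lemma about monotone games.

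**Keywords** Power indices · Coalitional games · Banzhaf power index · Shapley–Shubik power index · Confidence intervals · Binomial tails

## 1 Introduction

When a group of agents makes a joint decision, some members have more opportunities than others to change the result. The Banzhaf index [2] and the Shapley–Shubik index [16] quantify these opportunities. Each is an average over at least exponentially many cases, so in large games it is natural to estimate it from a random sample.

The main theorem of Bachrach et al. [1, Theorem 2] gives a sample size that suffices. In any simple game, after $k \ge \ln(2/\delta)/(2\epsilon^2)$ independent samples, the fraction in which an agent is critical is within $\epsilon$ of the probability of being critical, except with probability at most $\delta$. Their proof quotes Hoeffding's inequality [9] and solves it for $k$. The difficulty lies entirely in the quoted inequality, so a simpler proof has to simplify that part.

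We do so by letting the unknown index vary. Fix a threshold $q$, and let $F(t)$ be the probability that the estimate reaches $q$ when the index is $t$. This is an explicit polynomial, and differentiating it term by term shows that

$$F(t)\,e^{2k(q-t)^2}$$

is nondecreasing on $[0,q]$. Its value at $t=q$ is at most 1, so $F(q-\epsilon)\le e^{-2k\epsilon^2}$. Apart from a symmetry between the two tails, this is the whole argument. The tail bound is classical, and so are the ingredients of the calculation. Our contribution is to combine them so that the intermediate results of the usual proofs are no longer needed.

Bachrach et al. accompany their theorem with two lower bounds for algorithms that approximate the Banzhaf index by querying coalition values. We give short proofs of these as well. None of our proofs relies on a cited result.

### 1.1 Structure of the paper

Section 2 fixes notation, and Sect. 3 reviews earlier proofs and the sources of our ideas. The main theorem is proved in Sect. 4, and the lower bounds in Sect. 5. Section 6 discusses the scope of the argument.

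## 2 Model and definitions

We work in the setting of [1].

### 2.1 Coalitional games

Let $I$ be a set of $n$ agents. A *simple coalitional game* is a function $v:2^I\to\{0,1\}$. It is *monotone* if $C\subseteq D$ implies $v(C)\le v(D)$. An agent $i\in C$ is *critical* in the coalition $C$ if $v(C)=1$ and $v(C\setminus\{i\})=0$. Algorithms access the game through *queries*, each of which reveals one value $v(C)$.

### 2.2 The two power indices

The *Banzhaf index* $\beta_i=\beta_i(v)$ is the probability that $i$ is critical in a coalition drawn uniformly from the $2^{n-1}$ coalitions containing $i$. For the *Shapley–Shubik index* $sh_i$, we order the agents uniformly at random, and take the probability that $i$ is critical in the coalition formed by $i$ and its predecessors.

In a monotone game, these probabilities equal the usual averages of $v(C)-v(C\setminus\{i\})$. In other games that difference can be negative. The procedure of [1] still estimates the probability of being critical, which is why we take it as the definition.

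## 3 Related work

Monte-Carlo estimation of voting power goes back to Mann and Shapley [11]. The binomial tail bound behind the analysis in [1] appears in Okamoto [15], following Chernoff [4]. Hoeffding [9] proved it for general bounded independent variables.

Mulzer [13] surveys five proofs of bounds of this kind. The two shortest routes we know to the exponent $2k\epsilon^2$ are as follows. Here $X$ is binomial with $k$ trials and success probability $p$.

The *moment method* applies Markov's inequality to $e^{\lambda X}$ and factors the expectation. It then proves Hoeffding's lemma, $\ln(1-p+pe^\lambda)\le \lambda p+\lambda^2/8$, using a second derivative and Taylor's theorem. Finally, it optimizes $\lambda$.

The *likelihood ratio method*, or encoding argument, is presented by Chen [3] and by Morin and Mulzer [12]; see also [13, Sect. 3.4]. It compares the success probabilities $p$ and $p+\epsilon$. One bounds the probability that their likelihood ratio is large, checks that the ratio increases with $X$, and evaluates it at the threshold. This gives a bound in terms of relative entropy. A separate calculus argument, which proves Pinsker's inequality, then bounds the relative entropy from below by $2\epsilon^2$.

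The second route is the closer to ours. We compare the same two success probabilities. Our calculus step, differentiating in $t$ and using $t(1-t)\le 1/4$, is borrowed from the textbook proof of Pinsker's inequality [5, Lemma 11.6.1]. The saving comes from applying this step to the tail probability itself, after which the other steps can be dropped.

Differentiating a probability with respect to a bias is a standard technique in percolation. In particular, Grimmett and Piza [8] bound the logarithmic derivative of the probability of an increasing event in terms of the expected Hamming distance to that event. Our inequality (3) can also be deduced from the form of their result in [7, Sect. 2.5], but for a binomial tail it holds term by term and needs none of that theory. Zubkov and Serov [18] also differentiate the binomial tail, obtaining sharper estimates by a longer argument. Kuszmaul [10] gives a combinatorial proof of Chernoff bounds with almost no algebra. It loses a constant factor in the exponent, so it does not yield the sample size of [1]. For other forms of these bounds, see [6].

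For the lower bounds, we take from [1] the idea of hiding critical coalitions among those of middle size. In place of Yao's principle [17], which is used there, we use the standard indistinguishability argument familiar from Nisan's work on block sensitivity [14].

## 4 Approximating power indices by sampling

We recall the estimator of [1] and then prove its guarantee.

### 4.1 Estimating the power index

Draw $k\ge1$ coalitions containing $i$, uniformly and independently. Let $X$ count the draws in which $i$ is critical, and set $\hat\beta_i=X/k$. This takes at most $2k$ queries. By the definition of the index, $X$ is binomial with $k$ trials and success probability $\beta_i$.

### 4.2 The confidence interval

**Theorem 1** (Power Confidence Interval [1, Theorem 2]) *For every simple game, every agent $i$, every $k\ge1$ and every $\epsilon>0$,*

$$\Pr\bigl(|\hat\beta_i-\beta_i|\ge\epsilon\bigr)\le 2e^{-2k\epsilon^2}. \tag{1}$$

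*Hence, for $0<\delta<1$, the interval $[\hat\beta_i-\epsilon,\ \hat\beta_i+\epsilon]$ contains $\beta_i$ with probability at least $1-\delta$ whenever*

$$k\ge\frac{\ln(2/\delta)}{2\epsilon^2}.$$

*For an arbitrary $k\ge 1$, the same confidence is attained by the interval*

$$\left[\hat\beta_i-\sqrt{\frac{\ln(2/\delta)}{2k}},\ \ \hat\beta_i+\sqrt{\frac{\ln(2/\delta)}{2k}}\right].$$

*Proof* Put $q=\beta_i+\epsilon$. We first bound $\Pr(X\ge kq)$, which is zero unless $q\le1$. In that case it equals $F(\beta_i)$, where

$$F(t)=\sum_{kq\le x\le k}\binom kx t^x(1-t)^{k-x}.$$

For $0<t<q$, differentiation multiplies the term with index $x$ by

$$\frac xt-\frac{k-x}{1-t}=\frac{x-kt}{t(1-t)}\ \ge\ 4k(q-t), \tag{2}$$

since $x\ge kq$ and $t(1-t)\le 1/4$. Therefore

$$F'(t)\ge 4k(q-t)F(t). \tag{3}$$

This says that the continuous function $F(t)e^{2k(q-t)^2}$ is nondecreasing on $[0,q]$. Comparing its values at $\beta_i$ and at $q$ gives

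$$F(\beta_i)\,e^{2k\epsilon^2}\le F(q)\le 1.$$

Thus $\Pr(\hat\beta_i\ge\beta_i+\epsilon)\le e^{-2k\epsilon^2}$. The same argument applies to $k-X$, which is binomial with success probability $1-\beta_i$, and gives $\Pr(\hat\beta_i\le\beta_i-\epsilon)\le e^{-2k\epsilon^2}$. Adding the two bounds proves (1).

Both interval statements follow, because $2e^{-2k\epsilon^2}\le\delta$ exactly when $2k\epsilon^2\ge\ln(2/\delta)$. □

### 4.3 The Shapley–Shubik index and simultaneous estimates

The two extensions of the theorem to the Shapley–Shubik index and to all agents, both given in [1], carry over unchanged.

**Corollary 1** *Theorem 1 holds for $sh_i$ when each sample consists of $i$ and its predecessors in an independent, uniformly random ordering. For either index, $\lceil\ln(2n/\delta)/(2\epsilon^2)\rceil$ samples per agent suffice to estimate all $n$ values to within $\epsilon$ simultaneously, with probability at least $1-\delta$.*

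*Proof* With this sampling rule, $X$ is binomial with success probability $sh_i$, and the proof of Theorem 1 uses only the distribution of $X$. For the second claim, each of the $n$ estimates fails with probability at most $\delta/n$, and we apply the union bound. □

## 5 Lower bounds for approximating the Banzhaf index

Fix $n\ge3$ and an agent $i$. We say that a query algorithm has *accuracy $\epsilon$ and error $\delta$* if, on every monotone simple game with $n$ agents, its output is within $\epsilon$ of $\beta_i$ with probability at least $1-\delta$. Queries may be adaptive. A confidence interval of width at most $2\epsilon$ supplies such an output through its midpoint. For deterministic algorithms we take $\delta=0$. The bounds below apply in particular to algorithms that work for all simple games.

Let $h=\lfloor n/2\rfloor$, let $L$ be the family of coalitions consisting of $i$ and exactly $h$ other agents, and put $M=|L|=\binom{n-1}{h}$. For either parity of $n$,

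$$\frac{M}{2^{n-1}}=\frac1{4^h}\binom{2h}{h}=\prod_{j=1}^h\frac{2j-1}{2j}\ \ge\ \frac12\prod_{j=2}^h\sqrt{\frac{j-1}{j}}=\frac1{2\sqrt h},$$

where we used $(2j-1)^2\ge 4j(j-1)$. Since $h\le n/2$, it follows that

$$M\ge\frac{2^n}{3\sqrt n}. \tag{4}$$

For $A\subseteq L$, define the game $v_A$ by

$$v_A(C)=1\quad\Longleftrightarrow\quad C\in A\ \text{ or }\ |C\setminus\{i\}|>h.$$

This game is monotone, because every proper superset of a member of $L$ has more than $h$ agents besides $i$. Agent $i$ is critical exactly in the members of $A$, so $\beta_i(v_A)=|A|/2^{n-1}$.

In [1], the values of the larger coalitions are generated from the hidden family and can depend on it. Here they are fixed in advance, so $v_A$ and $v_\emptyset$ differ only on $A$.

**Lemma 1** *Let $A\subseteq L$ satisfy $|A|>2^n\epsilon$. An algorithm with accuracy $\epsilon$ and error $\delta$, when run on $v_\emptyset$, queries a member of $A$ with probability at least $1-2\delta$.*

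*Proof* Run the algorithm on $v_\emptyset$ and on $v_A$ with the same random bits. With probability at least $1-2\delta$, both outputs are accurate. They are then different, since the two indices are more than $2\epsilon$ apart. But the two runs are identical unless the first queries a member of $A$. □

### 5.1 Deterministic algorithms

We first apply the lemma to the coalitions that are never queried. This gives Theorem 3 of [1] with explicit constants.

**Theorem 2** *For $n\ge3$, a deterministic algorithm with accuracy $\epsilon\le 1/(6\sqrt n)$ makes at least $2^n/(6\sqrt n)$ queries on some monotone simple game.*

*Proof* Let $A$ consist of the members of $L$ that the algorithm does not query on $v_\emptyset$. Lemma 1 with $\delta=0$ forces $|A|\le2^n\epsilon$. By (4), the number of queries is at least $M-2^n\epsilon\ge 2^n/(6\sqrt n)$. □

### 5.2 Randomized algorithms

We now apply the lemma to the coalitions that are least likely to be queried.

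**Theorem 3** *Let $n\ge3$, $0<\epsilon\le1/(6\sqrt n)$ and $0\le\delta<1/2$. If an algorithm with accuracy $\epsilon$ and error $\delta$ makes at most $Q$ queries in expectation on every monotone simple game, then*

$$Q\ge\frac{1-2\delta}{3\sqrt n\,(\epsilon+2^{-n})}.$$

*Proof* Put $a=\lfloor2^n\epsilon\rfloor+1$. By (4) we have $2^n\epsilon<M$, so $a\le M$. On $v_\emptyset$, the probabilities with which the individual members of $L$ are queried sum to at most $Q$. Let $A$ consist of the $a$ members with the smallest probabilities. Some member of $A$ is queried with probability at most $aQ/M$, so Lemma 1 gives $Q\ge(1-2\delta)M/a$. Now use (4) and $a\le2^n\epsilon+1$. □

To recover Theorem 4 of [1], fix $\delta<1/2$ and let $s(n)<2^n$ be superpolynomial. For all large $n$, Theorem 3 applies with $\epsilon=1/s(n)$ and gives

$$Q\ge\frac{(1-2\delta)\,s(n)}{6\sqrt n}.$$

This is superpolynomial, so no polynomial-time query algorithm attains accuracy $1/s(n)$ with confidence $1-\delta$.

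## 6 Conclusions and future research

The sampling guarantee of Bachrach et al. follows, with its exact constants, from the single inequality (2). Their two lower bounds follow from one lemma, applied to two choices of a hidden family of coalitions.

The proof of Theorem 1 uses the fact that the samples are independent, identically distributed, and valued in $\{0,1\}$. It does not establish Hoeffding's inequality for general bounded variables, which [1] invokes in a side remark on games that are not simple. Also, for fixed $\delta$, the bounds proved here leave a gap between order $1/(\sqrt n\,(\epsilon+2^{-n}))$ and order $1/\epsilon^2$ queries. One may ask how far an equally elementary argument can narrow it.
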